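# A Classification of Non-linear Changes Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The changes-in-changes (CiC) and triple changes estimators remove the dependence of difference-in-differences and triple difference on the scale of the outcome. Each rests on one particular assumption about how the trends of several groups are related. We determine what every scale-invariant assumption of this kind can achieve, for any number of groups. Near any given data distribution there are only two possibilities. Either the counterfactual trend is piecewise a finite max–min of compositions of the observed trends and their inverses, and a plug-in estimator attains the parametric rate, or no estimator of the treatment effect is uniformly consistent on any neighbourhood. In the absence of testable restrictions, regular estimation further requires a single composition. It follows that a linear design survives an unknown change of scale exactly when its weights are integers. We also prove that triple changes and its transpose are the only coherent, estimable, scale-invariant versions of triple difference.

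## 1 Introduction

The difference-in-differences (DiD) estimator belongs to a family of methods that impute the untreated trend $\theta_0$ of a treated group from the trends of $n$ comparison groups:
$$\theta_0=\beta_1\theta_1+\dots+\beta_n\theta_n.\tag{1}$$
DiD takes $\beta=1$. Triple difference takes $\beta=(1,-1,1)$ (Gruber, 1994; Olden and Møen, 2022). Methods in the spirit of synthetic control take convex weights (Abadie et al., 2010). An assumption of this form can hold in levels and fail in logarithms, and Roth and Sant'Anna (2023) showed how restrictive it is to require parallel trends on every scale.

The CiC framework of Athey and Imbens (2006) avoids the choice of a scale. It replaces the number $\theta_g$ by the increasing map $T_g$ that carries the untreated outcome distribution of group $g$ from one period to the next, and assumes $T_0=T_1$. Akbari and Kiyavash (2024) brought this idea to policies that target an eligible cohort $d_1$ in a state $s_1$. Their *triple changes* estimator uses a second cohort $d_0$ and a second state $s_0$, and assumes
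$$T_{s_1,d_1}=T_{s_0,d_1}\circ T_{s_0,d_0}^{-1}\circ T_{s_1,d_0}.\tag{2}$$

Eq. (2) raises a question that CiC does not. Triple difference treats states and cohorts symmetrically, whereas exchanging them in (2) reverses the composition and can reverse the sign of the effect. One may hope for a better assumption, and for scale-invariant versions of the other designs in (1). The candidates are numerous, since an assumption can define $T_0$ through an implicit equation, an infinite iteration, or a scale learned from the data. We classify all of them. Our contributions are the following.

- We prove that a scale-invariant assumption that identifies the counterfactual, and continues to do so under limits, must be a finite formula built from composition, inversion, maximum and minimum (Theorem 1).
- We show that the minimax risk near a given distribution is either $O(N^{-1/2})$ or bounded away from zero (Theorem 2).
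- Among the assumptions of the first kind that have no testable restrictions, we show that only single compositions admit regular estimators (Theorem 3).
- We characterize (2) and its transpose as the only coherent, estimable rules for the triple design (Theorem 4).

The closest earlier results concern particular assumptions. Besides the works above, these include efficient triple difference estimation (Akbari et al., 2025), asymptotics for CiC under weak conditions (Chhor et al., 2026), distributional synthetic controls (Gunsilius, 2023), and relaxations of CiC through L-moments (Schindl et al., 2026). Braun et al. (2026) use a symmetry group to describe which counterfactual maps are compatible with covariate data. We know of no earlier classification of scale-invariant restrictions on trends.

There is an elementary analogue for numbers in place of maps: continuous functions of several reals that commute with all increasing bijections are max–min expressions (Ovchinnikov, 1998; Marichal, 2002). The formulas that arise here are the elements of the free lattice-ordered group, and we draw on the connection between that group and invariant preorders (Conrad, 1970; Colacito and Marra, 2020). Other borrowed ideas are credited where they are used.

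Section 1.1 fixes the setting. Sections 2 and 3 treat identification and inference. Section 4 returns to the triple design, and Section 5 gives two examples. The proofs are in the appendices.

### 1.1 Causal model

We observe groups $g=0,\dots,n$ at times $t\in\{0,1\}$. Group $0$ is treated between the two times. The outcome is scalar, and its range is normalized to $[0,1]$. Let $\mathcal H$ be the group of continuous increasing bijections of $[0,1]$, with the uniform distance. Composition and inversion are continuous on $\mathcal H$. We adopt the model of Akbari and Kiyavash (2024), with continuous outcomes and a common support.

**Assumption 1 (Monotone production).** In group $g$, the untreated outcome is $Y^0(t)=h_g(U;t)$, where $U$ is latent and $h_g(\cdot\,;t)\in\mathcal H$.

**Assumption 2 (Time invariance).** In each group, the distribution function of $U$ belongs to $\mathcal H$ and is the same at both times.

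**Assumption 3 (Consistency).** The observed outcome is $Y^0(t)$, except in group $0$ at time $1$, where it is the treated outcome.

Write $F_{gt}$ for the observed distribution functions, and call their collection the *observed law*. The *trend* of group $g$ is $T_g=h_g(\cdot\,;1)\circ h_g(\cdot\,;0)^{-1}$. The comparison trends $T=(T_1,\dots,T_n)$ are identified as $T_i=F_{i1}^{-1}\circ F_{i0}$, while $T_0$ is missing. The average treatment effect on the treated is
$$\tau=\int y\,dF_{01}(y)-\int T_0(y)\,dF_{00}(y).$$

Measuring the outcome as $\varphi(Y)$, with $\varphi\in\mathcal H$, replaces every $T_g$ by $\varphi\circ T_g\circ\varphi^{-1}$. We call this a *rescaling*.

**Definition 1 (Design).** A *design* is a nonempty set $M\subseteq\mathcal H^{n+1}$, consisting of the tuples $(T_0,T)$ that the analyst regards as possible. It is *scale-invariant* if it is closed under rescaling.

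Any assumption on the production functions that leaves the latent distributions free amounts to a design. A *population allowed by $M$* consists of a tuple in $M$, arbitrary baselines $F_{g0}\in\mathcal H$, and an arbitrary $F_{01}$. A design may impose testable restrictions on $T$, and it need not be described by equations.

## 2 Identification

Let $\Gamma$ be the free group on the letters $x_1,\dots,x_n$. A *word* $w\in\Gamma$ defines a map $w(T)\in\mathcal H$, obtained by substituting $T_i$ for $x_i$ and composing. A *lattice word* is an expression
$$\lambda(T)(y)=\max_{1\le j\le k}\ \min_{w\in W_j}\ w(T)(y),\tag{3}$$
where the $W_j$ are finite nonempty sets of words. Every lattice word is a continuous map $\mathcal H^n\to\mathcal H$ that commutes with rescaling. Lattice words are closed under substitution, because composition distributes over maxima and minima and inversion exchanges them.

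**Definition 2 (Stable identification).** Let $\overline M$ be the closure of $M$ in $\mathcal H^{n+1}$. The design is *stable at* $T^*\in\mathcal H^n$ if, for every $T$ in some neighbourhood of $T^*$, there is at most one $T_0$ with $(T_0,T)\in\overline M$.

For a closed design, stability is ordinary point identification near $T^*$. For a general design, Theorem 2 will show that estimation requires it.

**Theorem 1.** *A scale-invariant design $M$ is stable at $T^*$ if and only if there are a neighbourhood $V$ of $T^*$, finitely many relatively open intervals $J_k$ covering $[0,1]$, and lattice words $\lambda_k$, such that*
$$T_0(y)=\lambda_k(T)(y)\qquad\text{whenever }(T_0,T)\in M,\ T\in V,\ y\in J_k.\tag{4}$$
*If $M$ is stable at $(\mathrm{Id},\dots,\mathrm{Id})$, then a single lattice word gives $T_0=\lambda(T)$ on all of $M$.*

In particular, every closed scale-invariant design that point identifies $T_0$ does so by a formula of the form (3). No continuity of $T_0$ in $T$ is assumed.

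The proof starts from the following observation. A sequence of rescalings can stretch every point of an orbit into an interval. In the limit, we can deform the intervals reached from $y$ through the comparison trends without changing those trends. This deformation changes $T_0$ unless $T_0(y)=w(T)(y)$ for some word $w$. The remaining work is to show that finitely many words suffice and that they fit together as in (3).

**Remark 1.** Theorem 1 does not use the origin of the maps $T_i$. With more than two periods, they may include the pre-treatment trends of any group, including the treated group.

**Remark 2.** The sharp bounds on $T_0$ under a scale-invariant design also commute with rescaling. Whenever a bound takes values in $\mathcal H$, its graph is itself a scale-invariant design, and our results apply to it. An example is $\min(T_1,T_2)\le T_0\le\max(T_1,T_2)$, a non-linear form of the bracketing assumption of Ye et al. (2024).

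## 3 Inference

Suppose that we have independent samples $\{Y_{gt,j}\}_{j=1}^N$ from each of the $2n+2$ observed distributions. Let $\hat F_{gt}$ be the empirical distribution functions, and put $\hat F^{-1}(u)=\inf\{y\in[0,1]:\hat F(y)\ge u\}$.

When (4) holds, define $\hat T_0(y)$ by evaluating the first $\lambda_k$ with $y\in J_k$. In doing so, substitute $\hat F_{i1}^{-1}\circ\hat F_{i0}$ for $x_i$ and $\hat F_{i0}^{-1}\circ\hat F_{i1}$ for $x_i^{-1}$. The plug-in estimator is
$$\hat\tau=\frac1N\sum_{j=1}^NY_{01,j}-\frac1N\sum_{j=1}^N\hat T_0(Y_{00,j}).\tag{5}$$

Fix an observed law $P^*=(F^*_{gt})$ whose densities lie in $[1/K_*,K_*]$, and let $T^*$ be its comparison trends. Let $\mathcal P(\delta,K)$ be the set of populations allowed by $M$ whose observed densities lie in $[1/K,K]$ and satisfy $\max_{g,t}\|F_{gt}-F^*_{gt}\|_\infty\le\delta$. The minimax risk over all estimators is
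$$R_N(\delta,K)=\inf_{\tilde\tau}\ \sup_{\mathcal P(\delta,K)}\mathbb E|\tilde\tau-\tau|,$$
with an empty supremum read as zero. Taking $\delta=1$ removes the restriction to a neighbourhood.

**Theorem 2.** *Let $M$ be scale-invariant and let $K\ge32nK_*^3$.*

*(a) If $M$ is stable at $T^*$, there are $\delta>0$ and $C<\infty$ such that the estimator (5) has risk at most $CN^{-1/2}$ on $\mathcal P(\delta,K)$ for every $N$.*

*(b) If $M$ is not stable at $T^*$, then $\inf_NR_N(\delta,K)>0$ for every $\delta>0$.*

*(c) If one lattice word gives $T_0$ on all of $M$, then (a) holds with $\delta=1$. Otherwise $R_N(1,K)\ge1/36$ for every $N$.*

Thus no scale-invariant design leads to a slow nonparametric rate on these classes. The proof also shows that every tuple of trends has a rescaling that is compatible with the density bound. The bound therefore excludes no pattern of trends up to scale.

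### 3.1 Regular estimation

Call an observed law *smooth* if its densities are positive and infinitely differentiable on $[0,1]$. An estimator is *regular* at such a law if, along every smooth one-parameter family $P_\theta$ through it, $\sqrt N(\tilde\tau-\tau(P_{h/\sqrt N}))$ has a limit distribution under $P_{h/\sqrt N}$ that does not depend on $h$.

**Theorem 3.** *Let $M$ be scale-invariant and stable at $T^*$, and suppose that every $T$ near $T^*$ occurs in $M$. Then exactly one of the following holds.*

*(a) There is one word $w$ such that $T_0=w(T)$ for all $(T_0,T)\in M$ with $T$ near $T^*$. The plug-in estimator built from $w$ is regular and asymptotically normal at every smooth law near $P^*$.*

*(b) Every neighbourhood of $P^*$, in the uniform distance between distribution functions, contains a smooth law at which no regular estimator of $\tau$ exists.*

## 4 Uniqueness of the Triple Changes Estimator

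In the triple design, write $a=T_{s_0,d_1}$, $b=T_{s_0,d_0}$ and $c=T_{s_1,d_0}$. A *triple rule* is a map $\Phi:\mathcal H^3\to\mathcal H$ that commutes with rescaling. It defines the design $T_{s_1,d_1}=\Phi(a,b,c)$. Call the rule *estimable* if $R_N(1,K)\to0$ for some $K\ge96$. By Theorem 2(c), the estimable rules are exactly the lattice words.

The following properties of the linear rule $a-b+c$ make sense on any scale.

**Assumption 4 (Coherence).** For all $a,b,c,e\in\mathcal H$:

1. $\Phi(b,b,c)=c$ and $\Phi(a,b,b)=a$;
2. $\Phi(\Phi(a,b,c),c,e)=\Phi(a,b,e)$;
3. $\Phi(e,a,\Phi(a,b,c))=\Phi(e,b,c)$.

The first condition says that the rule reduces to CiC when the untreated groups show no difference between cohorts, or none between states. The second says that if one state is a valid comparison for a second, and the second for a third, then the first is valid for the third. The last condition says the same of cohorts.

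**Theorem 4.** *Exactly two estimable triple rules satisfy Assumption 4:*
$$\Phi(a,b,c)=a\circ b^{-1}\circ c\qquad\text{and}\qquad\Phi(a,b,c)=c\circ b^{-1}\circ a.$$

The first rule is (2), and the second is its transpose. Neither is *symmetric*, in the sense that $\Phi(a,b,c)=\Phi(c,b,a)$. Giving up coherence does not restore symmetry if regular estimation is wanted.

**Corollary 1.** *If an estimable triple rule is symmetric and admits a regular estimator at every smooth law, then $\Phi(a,b,c)=b^k$ for some integer $k$. In particular, it ignores both $a$ and $c$.*

## 5 Examples

### 5.1 Weighted comparison groups

Suppose that (1) holds on a scale that the analyst does not know. That is, let $M_\beta$ consist of the tuples for which there are an increasing homeomorphism $\psi:(0,1)\to\mathbb R$ and numbers $\theta_0,\dots,\theta_n$ satisfying (1), with $\psi\circ T_g=\psi+\theta_g$ for all $g$.

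**Corollary 2.** *If $\beta\in\mathbb Z^n$, then $T_0=T_1^{\beta_1}\circ\dots\circ T_n^{\beta_n}$ on $M_\beta$. If $\beta\notin\mathbb Z^n$, then no design containing $M_\beta$ is stable at any $T^*$ that occurs in $M_\beta$.*

For instance, the treated trend may be the average of two comparison trends on an unknown scale. If $\theta_1/\theta_2$ is irrational, the effect is point identified. Indeed, a change between two valid scales is, up to a constant, additive on a dense subgroup of $\mathbb R$, and hence affine. Even so, Theorem 2(b) rules out uniformly consistent estimation on every neighbourhood of such a population.

### 5.2 The order of composition

Take $a(y)=y^2$, $b=\mathrm{Id}$, $c(y)=2y-y^2$, and a uniform baseline in the treated group. The two rules of Theorem 4 give counterfactual means $8/15$ and $7/15$. If the observed treated mean is $1/2$, the effects are $-1/30$ and $+1/30$. The choice of which variable to call the state is therefore part of the identifying assumption.

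A symmetric compromise is the pointwise median of $a\circ b^{-1}\circ c$, $c\circ b^{-1}\circ a$ and $b$. It agrees with triple difference when the trends are shifts, and it is estimable at the parametric rate. By Section 4, it is not coherent, and it has no regular estimator at some smooth laws.

## 6 Concluding Remarks

We classified the scale-invariant restrictions on trends under which a treatment effect can be estimated, and found that triple changes is the only coherent one for its design, up to transposition.

The classification concerns continuous scalar outcomes and assumptions that leave the composition of every group free. It does not cover parallel trends of distribution functions or averages of counterfactual distributions, for which the implied trend depends on the baselines. The lower bounds concern uniform estimation over classes with bounded densities. Imposing uniform bounds on derivatives may admit further designs. That case and the case of vector outcomes remain open.

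# Appendices

Appendix A contains six lemmas. Appendix B uses them to prove the results of the main text.

## A Preliminary Lemmas

Fix a scale-invariant design $M$, and let $\mathcal U\subseteq\mathcal H^n$ be the set of points at which it is stable. The set $\mathcal U$ is open, and both $\mathcal U$ and $\overline M$ are closed under rescaling. Let $\Gamma^+\supset\Gamma$ be the free group on $x_0,x_1,\dots,x_n$, where $x_0$ stands for $T_0$.

A *system* is a finite list of strict inequalities $w(z)<z'$, where the $w$ are words and $z,z'$ range over finitely many unknowns. A tuple of maps *satisfies* the system if the unknowns can be given values in $(0,1)$ that make every inequality true.

**Lemma A.1.** *Let $T$ be a finite tuple in $\mathcal H$, let $\varepsilon>0$, and let $Q\subseteq(0,1)$ be dense. There is a system, satisfied by $T$ at points of $Q$, such that every tuple satisfying it has a rescaling within $\varepsilon$ of $T$.*

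*Proof.* Take points $p_1<\dots<p_m$ in $Q$ that divide $[0,1]$ into intervals shorter than $\eta$. List all the true inequalities $w(T)(p_i)<p_j$ with $w$ of length at most one. If $S$ satisfies this system, rescale it so that it does so at the same points $p_i$. Then $S_g(p_i)$ and $T_g(p_i)$ lie on the same side of every grid point other than $T_g(p_i)$, so they differ by at most $\eta$. Monotonicity of $S_g$ and uniform continuity of $T_g$ give the claim for small $\eta$. ∎

In particular, every $T\in\mathcal U$ satisfies a system that is satisfied only by members of $\mathcal U$. We call such a system a *certificate* for $T$.

**Lemma A.2.** *For any $T\in\mathcal H^n$ and $y\in(0,1)$, there are rescalings that send $y$ to $1/2$ and bring $T$ arbitrarily close to $(\mathrm{Id},\dots,\mathrm{Id})$.*

*Proof.* Choose $\sigma\in\mathcal H$ that exceeds $\mathrm{Id}$ and every $T_i^{\pm1}$ on $(0,1)$. Then $\sigma^{-1}\le T_i\le\sigma$. Send $\sigma^j(y)$ to $1/2+j/(2m)$ for $|j|<m$. In the new scale, each $T_i$ moves every point by at most $1/m$. ∎

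A *chain* is a nonempty countable totally ordered set $\Omega$ on which $\Gamma^+$ acts by increasing bijections. If only $\Gamma$ acts, we call it a *$\Gamma$-chain*.

We turn a chain into a tuple of maps by the classical construction of replacing points with intervals (see Ghys, 2001). Choose lengths $\alpha_\omega>0$ summing to one, and put
$$[\omega,u]=\sum_{\omega'<\omega}\alpha_{\omega'}+u\,\alpha_\omega,\qquad \omega\in\Omega,\ 0<u<1.$$
These points are ordered lexicographically and are dense in $[0,1]$. Hence $[\omega,u]\mapsto[x_g\omega,u]$ extends to a map $R_g\in\mathcal H$. We call $R(\Omega)=(R_g)_g$ the *realization* of $\Omega$. Changing the lengths only rescales it.

A chain is *admissible* if every system that has a solution in it is satisfied by some member of $\overline M$. For example, any countable nonempty subset of $(0,1)$ that is invariant under a member of $\overline M$ is an admissible chain.

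**Lemma A.3.** *If $\Omega$ is admissible, then $R(\Omega)\in\overline M$.*

*Proof.* By Lemma A.1, it suffices to take finitely many true inequalities $w[\omega,u]<[\omega',u']$ and satisfy the resulting system in $\overline M$.

Choose one representative $o$ in each $\Gamma^+$-orbit, and write each $\omega$ as $g_\omega o$. We will take the unknown for $[\omega,u]$ to be the image under $g_\omega$ of the unknown for $[o,u]$. Let $u_1<\dots<u_r$ be the second coordinates that occur. Each inequality then takes the form $v[o,u_j]<[o',u_k]$ with $v\in\Gamma^+$, and it is of one of two types:

- (I) $vo<o'$;
- (II) $o'=o$, $vo=o$ and $j<k$.

Let $\Sigma_o$ consist of the identity and the words $v$ that occur in type (II) at $o$. These words fix $o$. For every inequality of type (I), we therefore have $vco<c'o'$ whenever $c$ and $c'$ are products of at most $r$ elements of $\Sigma_o$ and $\Sigma_{o'}$ respectively. By admissibility, these finitely many inequalities hold for some $S\in\overline M$ at some points $y_o$.

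Put $\sigma_o=\max_{v\in\Sigma_o}v(S)$ and $z_{o,j}=\sigma_o^j(y_o)$. Each $z_{o,j}$ equals $c(S)(y_o)$ for one of the products $c$. Thus the points $z_{o,j}$ satisfy the inequalities of type (I). For type (II), we have $v(S)(z_{o,j})\le z_{o,j+1}\le z_{o,k}$.

Finally, replace $\sigma_o$ by $\psi\circ\sigma_o$, where $\psi\in\mathcal H$ is close to the identity and $\psi(y)>y$ on $(0,1)$. The inequalities of type (II) become strict, and those of type (I) persist by continuity. ∎

Call a chain *good* if it is admissible and $(R_1,\dots,R_n)\in\mathcal U$. The first part of the next lemma uses a commuting-permutation device familiar from group theory (see Linderholm, 1970).

**Lemma A.4.**

*(a) In a good chain, every $\Gamma$-orbit is invariant under $x_0^{\pm1}$.*

*(b) If $(T_0,T)\in\overline M$ and $T\in\mathcal U$, then every $\Gamma$-orbit in $(0,1)$ is invariant under $T_0^{\pm1}$.*

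*(c) Let $\Omega''$ be a $\Gamma$-chain whose realization lies in $\mathcal U$. Let $\pi:\Omega\to\Omega''$ be a nondecreasing $\Gamma$-equivariant surjection from a good chain. Then $x_0$ descends to an increasing bijection of $\Omega''$, and this bijection does not depend on $\Omega$ or $\pi$.*

*Proof.* (a) Let $O$ be a $\Gamma$-orbit. Define $\varphi\in\mathcal H$ by $\varphi[\omega,u]=[\omega,u^2]$ for $\omega\in O$, and $\varphi[\omega,u]=[\omega,u]$ otherwise. It commutes with $R_1,\dots,R_n$. By Lemma A.3, both $R(\Omega)$ and its rescaling by $\varphi$ lie in $\overline M$. They have the same comparison trends, which lie in $\mathcal U$, so $\varphi$ commutes with $R_0$ as well. This forces $x_0O=O$.

(b) Given $y$, take the union of the $\Gamma^+$-orbits of $y$ and of points at which $T$ satisfies a certificate. This is a good chain, so (a) applies.

(c) For $\xi\in\Omega''$, let $B_\xi$ be the convex hull of $\{[\omega,u]:\pi(\omega)=\xi,\ 0<u<1\}$. The $B_\xi$ are disjoint open intervals, permuted by $R_1,\dots,R_n$. By (b), applied to $R(\Omega)$, their union is invariant under $R_0^{\pm1}$. Hence $R_0$ permutes its connected components, which are the $B_\xi$. So $x_0$ descends to $\Omega''$.

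A solution of a system in $\Omega''$ lifts to a solution in $\Omega$ by taking any preimages. Thus $\Omega''$, with this action of $x_0$, is admissible, and its realization lies in $\overline M$. The comparison trends of that realization lie in $\mathcal U$, so they determine the action of $x_0$. ∎

Now fix $T^*\in\mathcal U$ and $p_0\in[0,1]$. By Lemma A.1, choose a certificate that $T^*$ satisfies at points $p_1,\dots,p_m$ outside the countable orbit $\Gamma p_0$. Let $\Omega^*$ be the $\Gamma$-chain formed by the orbits of $p_0,\dots,p_m$ under $T^*$.

A *marked chain* is a chain generated under $\Gamma^+$ by specified points $o_0,\dots,o_m$. We say that it *refines* $\Omega^*$ if
$$g(T^*)(p_i)<g'(T^*)(p_j)\quad\Longrightarrow\quad go_i<g'o_j\qquad(g,g'\in\Gamma,\ 0\le i,j\le m).\tag{6}$$
An admissible marked chain that refines $\Omega^*$ satisfies the certificate, so it is good. By Lemma A.4(a), all its points have the form $go_i$ with $g\in\Gamma$. By (6), the map $go_i\mapsto g(T^*)(p_i)$ is then a well-defined nondecreasing surjection onto $\Omega^*$. We call it the *projection*.

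**Lemma A.5.** *Let $\Omega$ and $\Omega'$ be admissible marked chains that refine $\Omega^*$, with marked points $o_i$ and $o_i'$. Then some $w\in\Gamma$ satisfies*
$$wo_0\le x_0o_0\quad\text{and}\quad x_0o_0'\le wo_0'.\tag{7}$$

*Proof.* By Lemma A.4(a), choose $v\in\Gamma$ with $vo_0=x_0o_0$, and put $q=v^{-1}x_0$. Then $qo_0=o_0$. Let $P=\{g\in\Gamma:go_0\le o_0\}$. This set contains the identity and is closed under products.

Suppose that no word satisfies (7). Taking $w=vg$ gives $go_0'<qo_0'$ for all $g\in P$. In the realization of $\Omega'$, put
$$y=[o_0',1/2],\qquad s=\sup_{g\in P}gy.$$
Then $y<qy$ and $y\le s\le qy$. It follows that
$$qs>s.\tag{8}$$
Indeed, this is immediate if $s=y$, and otherwise $qs>qy\ge s$. Also $gs\le s$ for every $g\in P$, and therefore
$$go_0\le g'o_0\quad\Longrightarrow\quad gs\le g's\qquad(g,g'\in\Gamma).\tag{9}$$

By Lemma A.4(c), the two projections induce the same action of $x_0$ on $\Omega^*$. Since $q$ fixes $o_0$, it fixes $p_0$ in this action. Hence $o_0'$ and $qo_0'$ both project to $p_0$.

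Let $\Omega_s$ be the marked chain generated, in the realization of $\Omega'$, by $s$ and the points $[o_j',1/2]$ for $j\ge1$. It is admissible by Lemma A.3. It refines $\Omega^*$, because $s$ lies between $[o_0',1/2]$ and $[qo_0',1/2]$, and both $o_0'$ and $qo_0'$ project to $p_0$.

Form a $\Gamma$-chain $\Omega''$ from $\Omega_s$ by collapsing each fibre of the projection over $\Gamma p_1\cup\dots\cup\Gamma p_m$ to a point. These orbits are disjoint from $\Gamma p_0$, so the orbit $\Gamma s$ is left intact. The certificate still holds in $\Omega''$.

There is also a map $\Omega\to\Omega''$. It sends $go_0$ to $gs$, and for $j\ge1$ it sends $go_j$ to the collapsed fibre over $g(T^*)(p_j)$. By (6) and (9), it is a well-defined nondecreasing $\Gamma$-equivariant surjection.

By Lemma A.4(c), $\Omega$ and $\Omega_s$ induce the same action of $q$ on $\Omega''$. The action induced by $\Omega$ fixes $s$, since $qo_0=o_0$. The action induced by $\Omega_s$ moves $s$, by (8). This is a contradiction. ∎

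The last lemma is a version, with continuous dependence on the maps, of the Lipschitz rescaling of Deroin et al. (2007).

**Lemma A.6.** *Let $A^*\in\mathcal H^m$, and suppose that its components and their inverses are $L$-Lipschitz. There is a continuous map $A\mapsto\varphi_A$ from $\mathcal H^m$ to $\mathcal H$, with $\varphi_{A^*}=\mathrm{Id}$, such that every $\varphi_A\circ A_i^{\pm1}\circ\varphi_A^{-1}$ is $16mL$-Lipschitz. If $L=1$, then $\varphi_A$ shrinks no interval by more than a factor of two.*

*Proof.* Let $\gamma=1/(2L)$, and let $s,s_1,s_2,\dots$ range over the $2m$ maps $A_i^{\pm1}$. Define
$$G_A=(1-\gamma)\sum_{j\ge0}\Big(\frac\gamma{2m}\Big)^j\sum_{s_1,\dots,s_j}s_1\circ\dots\circ s_j.$$
This is a uniformly convergent convex combination. It lies in $\mathcal H$, depends continuously on $A$, and satisfies
$$G_A=(1-\gamma)\,\mathrm{Id}+\frac\gamma{2m}\sum_sG_A\circ s.$$
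Comparing increments shows that $G_A^{-1}$ is $2$-Lipschitz and that $G_A\circ s\circ G_A^{-1}$ is $4mL$-Lipschitz. The series shows that $G_{A^*}$ is $2$-Lipschitz. Take $\varphi_A=G_{A^*}^{-1}\circ G_A$. If $L=1$, then $G_{A^*}=\mathrm{Id}$, which gives the last claim. ∎

## B Omitted Proofs

### Proof of Theorem 1

If (4) holds, it passes to $\overline M$ over the interior of $V$, so $M$ is stable at $T^*$.

Conversely, let $T^*\in\mathcal U$ and $p_0\in[0,1]$, and use the notation of Lemma A.5. A marked chain is the same thing as a $\Gamma^+$-invariant total preorder on the countable set $\Gamma^+\times\{0,\dots,m\}$. These preorders form a compact space in the product topology. The admissible ones form a closed subset, because a failure of admissibility is witnessed by finitely many strict inequalities.

Enumerate the words of $\Gamma$, and also the requirements in (6). Let $X_k$ be the set of pairs of admissible marked chains such that

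- both chains meet the first $k$ requirements, and
- none of the first $k$ words satisfies (7).

The $X_k$ are compact and decreasing. Their intersection is empty by Lemma A.5, so some $X_k$ is empty. Let $W$ consist of the first $k$ words.

Let $Z$ be the set of triples $(T_0,T,y)\in\overline M\times(0,1)$ with $(T,y)$ in a small neighbourhood of $(T^*,p_0)$. Each triple defines an admissible chain marked by $y,p_1,\dots,p_m$. If the neighbourhood is small enough, this chain meets the first $k$ requirements. Hence, for any $(T_0,T,y)$ and $(T_0',T',y')$ in $Z$, some $w\in W$ satisfies
$$w(T)(y)\le T_0(y)\quad\text{and}\quad T_0'(y')\le w(T')(y').\tag{10}$$

We pass from (10) to a max–min formula as in Ovchinnikov (2002). If $Z$ is empty, any lattice word will do. Otherwise, for $\zeta=(T_0',T',y')\in Z$, let
$$W_\zeta=\{w\in W:w(T')(y')\ge T_0'(y')\}.$$
These sets are nonempty, and only finitely many of them are distinct. Fix $(T_0,T,y)\in Z$. By (10), $\min_{w\in W_\zeta}w(T)(y)\le T_0(y)$ for every $\zeta$. Equality holds for $\zeta=(T_0,T,y)$. Therefore
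$$T_0(y)=\max_\zeta\min_{w\in W_\zeta}w(T)(y)\qquad\text{on }Z.$$
The formula holds trivially at $y=0$ and $y=1$. Letting $p_0$ vary and using compactness of $[0,1]$ gives (4).

Finally, take $T^*=(\mathrm{Id},\dots,\mathrm{Id})$ and $p_0=1/2$. By Lemma A.2, every triple in $M\times(0,1)$ has a rescaling in $Z$. The formula commutes with rescaling, so it holds on all of $M$. ∎

### Proof of Theorem 2

*Upper bounds.* Choose $\delta$ so small that the comparison trends of every population in $\mathcal P(\delta,K)$ lie in $V$. If one lattice word is valid on all of $M$, take $\delta=1$.

Put $\varepsilon=\max_{g,t}\|\hat F_{gt}-F_{gt}\|_\infty$. We have $|F_{gt}(\hat F_{gt}^{-1}(u))-u|\le\varepsilon$ for all $u$. Thus each $T_i^{\pm1}$ is estimated with uniform error at most $2K\varepsilon$. The true maps are $K^2$-Lipschitz, so a word of length at most $r$ is estimated with error at most $2rK^{2r-1}\varepsilon$. Maxima and minima do not increase this error.

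Each of the two sample means in (5), with $T_0$ in place of $\hat T_0$, has standard deviation at most $1/(2\sqrt N)$. Hence
$$\mathbb E|\hat\tau-\tau|\le N^{-1/2}+2rK^{2r-1}\,\mathbb E\varepsilon,$$
where $r$ bounds the lengths of the words in (4). The inequality $\mathbb P(\|\hat F-F\|_\infty>z)\le2e^{-2Nz^2}$ (Massart, 1990) gives $\mathbb E\varepsilon\le C_nN^{-1/2}$. This proves (a) and the first half of (c).

*Lower bound in (b).* There are tuples $S$ arbitrarily close to $T^*$ for which $(S_0,S)$ and $(S_0',S)$ lie in $\overline M$ with $S_0\ne S_0'$. For such an $S$, take sequences $(S_0^k,S^k)$ and $(S_0'^k,S'^k)$ in $M$ that converge to these two points.

Apply Lemma A.6 with $m=2n$, $A^*=(T^*,T^*)$ and $L=K_*^2$. Rescale the $k$th term of both sequences by $\varphi_{(S^k,S'^k)}$, and both limits by $\varphi_{(S,S)}$, keeping the same notation. The sequences still lie in $M$ and converge to the two limits. All their comparison trends and the inverses of these are now $32nK_*^2$-Lipschitz. Since $\varphi_{A^*}=\mathrm{Id}$, the new $S$ can still be taken as close to $T^*$ as we wish.

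Give each comparison group the baseline $F_{i0}^*$, and keep $F^*_{01}$. Put $\Delta=S_0'-S_0\ne0$. Some probability density $f_1\le2$ has $\int\Delta f_1\ne0$. Hence a mixture $f$ of the density of $F_{00}^*$ with $f_1$, giving arbitrarily small weight to $f_1$, has $\int\Delta f\ne0$. Use $f$ as the treated baseline.

For large $k$, both resulting populations lie in $\mathcal P(\delta,K)$. Their observed distribution functions converge uniformly to the same law $P$. Their effects converge to numbers $\tau$ and $\tau'$ with $|\tau-\tau'|=|\int\Delta f|$.

We finish with an argument in the spirit of Le Cam and Schwartz (1960). Fix $N$. The joint densities of the sample are bounded by $K^{(2n+2)N}$, and their integrals over boxes converge. By approximation in $L^1$, the expectation of every bounded measurable function of the sample converges to its expectation under $P$. We may assume that $\tilde\tau$ takes values in $[-1,1]$. Its maximal risk is then at least
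$$\max\{\mathbb E_P|\tilde\tau-\tau|,\ \mathbb E_P|\tilde\tau-\tau'|\}\ \ge\ \tfrac12\Big|\int\Delta f\Big|.\tag{11}$$
This bound is positive and does not depend on $N$.

*Lower bound in (c).* By Theorem 1, $\overline M$ contains tuples $(S_0,S)$ and $(S_0',S)$ with $S_0\ne S_0'$. After exchanging them if necessary, there are $y_1<y_2$ with $S_0(y_2)<S_0'(y_1)$. Rescale by the average of the uniform distribution functions on $[0,1]$, $[y_1,y_2]$ and $[S_0(y_2),S_0'(y_1)]$. The last two intervals then have length at least $1/3$.

Repeat the construction above, with $P^*$ uniform and $L=1$. By the last claim of Lemma A.6, we end with $\Delta\ge1/6$ on an interval $J$ of length at least $1/6$. The density $f_2=\frac12+\mathbb 1_J/(2|J|)$ takes values in $[1/2,7/2]$, and
$$\int\Delta f_2-\frac12\int\Delta\ \ge\ \frac1{12}.$$
So $|\int\Delta f|\ge1/18$ for $f=1$ or for $f=f_2$. The bound (11) gives $1/36$. ∎

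### Proof of Theorem 3

*A single word is regular.* Suppose that $T_0=w(T)$ near $T^*$. Then
$$\tau=\int y\,dF_{01}-\int_0^1w(T)\circ F_{00}^{-1}(u)\,du,$$
and $\hat\tau$ is the same functional of the empirical distribution functions. It is built from inversions of distribution functions, compositions and integration.

In the uniform norm, and tangentially to continuous functions, inversion is Hadamard differentiable at a distribution function with a continuous positive density on $[0,1]$. Composition is Hadamard differentiable when the outer map is continuously differentiable on $[0,1]$ (van der Vaart and Wellner, 1996, Lemmas 3.9.23(ii) and 3.9.27).

Under $P_{h/\sqrt N}$, the centred empirical processes converge to Brownian bridges whose law does not depend on $h$. The delta method and linearity of the derivative then give a centred normal limit for $\sqrt N(\hat\tau-\tau(P_{h/\sqrt N}))$ that does not depend on $h$. This proves the second sentence of (a), and shows that (a) excludes (b).

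*Regularity forces a single word.* Suppose that (b) fails, so that regular estimators exist at all smooth laws in some neighbourhood of $P^*$. Take a small open ball $V$ around $T^*$ on which (4) holds and every $T$ occurs in $M$. Write $\Phi(T)$ for the corresponding $T_0$. Let $B$ be the set of all reduced words of length at most $r$, where $r$ bounds the lengths in (4). Fix $y\in(0,1)$ and an interval $J_k$ containing it.

*Step 1: the orbit graph.* Applying the letters of a word to $y$, one at a time, traces a walk. Let $\mathcal G(T)$ be the graph formed by the walks of the words in $B$. Its vertices are the points visited. It has one edge $(i,z)$, from $z$ to $T_i(z)$, for each such step that is used in either direction. Let
$$\rho(T)=\#\text{edges}-\#\text{vertices}+1$$
be its number of independent cycles. Distinct reduced words trace distinct non-backtracking walks. So if $\rho(T)=0$, the points $w(T)(y)$, $w\in B$, are distinct.

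Let $\Theta_D$ consist of the tuples in $V$ whose components are polynomials of degree at most $D$ with positive derivative on $[0,1]$. This is an open convex subset of a finite-dimensional affine space. By Bernstein approximation, $\bigcup_D\Theta_D$ is dense in $V$. Take $D>|B|$ with $\Theta_D\ne\emptyset$.

Fix one of the finitely many possible labelled graphs, and let $\rho$ be its number of cycles. Consider all $T\in\Theta_D$ together with distinct positions in $(0,1)$ for the vertices, the root being placed at $y$. Impose one equation $T_i(z)=z'$ for each edge. Edges with the same label have distinct sources, so Lagrange interpolation shows that these equations have independent derivatives in $T$. The solutions therefore form a manifold of dimension $\dim\Theta_D-\rho$.

It follows that $\rho(T)=0$ for almost every $T\in\Theta_D$. It also follows that $\{T\in\Theta_D:\rho(T)\le1\}$ is path connected. Indeed, the rays from either of two given points of this set through $\{\rho\ge2\}$ cover a null set. So almost every third point is joined to both by segments on which $\rho\le1$.

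*Step 2: one word suffices near each $T^\circ\in\Theta_D$ with $\rho(T^\circ)\le1$.* This is clear if $\rho(T^\circ)=0$, so suppose that $\rho(T^\circ)=1$. Choose an edge $e=(i,z)$ on the unique cycle. Let $c\in\Gamma$ be the word of a loop at $y$ that generates the fundamental group of the graph and crosses $e$ once, forwards.

Call $w\in B$ *active* if $w(T^\circ)(y)=\Phi(T^\circ)(y)$, and fix an active word $w_0$. Every active word has the form $w=w_0c^{k_w}$. Near $(T^\circ,y)$, the inactive words can be removed from (3), which leaves a max–min over sets $W_j'$ of active words. Put
$$k_+=\max_j\min_{w\in W_j'}k_w,\qquad k_-=\min_j\max_{w\in W_j'}k_w.$$
The points $(w_0c^k)(T)(y)$ are monotone in $k$, in the direction given by the sign of $c(T)(y)-y$. So for $T$ near $T^\circ$, the value $\Phi(T)(y)$ is given by $w_0c^{k_+}$ when $c(T)(y)\ge y$, and by $w_0c^{k_-}$ otherwise. It remains to prove that $k_+=k_-$.

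Suppose not. Choose smooth diffeomorphisms $S=(S_1,\dots,S_n)\in V$ that agree with $T^\circ$ at the vertices and have slope one near them. Let $S^\theta$ be obtained by adding $\theta\chi$ to $S_i$. Here $\chi$ is smooth, equals one near $z$, and vanishes near the other vertices and near $0$ and $1$. For small $u$ and $\theta$,
$$w(S^\theta)(y+u)=w(T^\circ)(y)+u+\theta\,\nu(w)\qquad(w\in B),$$
where $\nu(w)$ is the signed number of times the walk of $w$ crosses $e$. For active words, $\nu(w)=\nu(w_0)+k_w$.

For every $y'\in[0,1]$, the function $\theta\mapsto\Phi(S^\theta)(y')$ has one-sided derivatives at zero and is Lipschitz, uniformly in $y'$. Let $\kappa(y')$ be the right derivative minus the left derivative. We have shown that $\kappa=k_+-k_-\ne0$ near $y$.

Take smooth baselines and a smooth $F_{01}$ close to those of $P^*$. By mixing in a little mass near $y$, we can arrange that the treated baseline density $f$ has $\int\kappa f\ne0$. Together with $S^\theta$, these define a smooth family of observed laws. It lies in the given neighbourhood of $P^*$ if $V$ was chosen small enough. By dominated convergence, $\tau$ has unequal one-sided derivatives along this family.

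This excludes regular estimation, by the following standard argument (see Hirano and Porter, 2012). Let $\tilde\tau$ be regular. Along a subsequence, $\sqrt N(\tilde\tau-\tau(P_0))$ and the normalized score converge jointly under $P_0$ to some $(X,\Lambda)$, with $\Lambda\sim\mathcal N(0,I)$. Le Cam's third lemma and regularity give
$$\mathbb E\,e^{\mathrm itX+h\Lambda-h^2I/2}=e^{\mathrm it\dot\tau(h)}\,\mathbb E\,e^{\mathrm itX},$$
where $\dot\tau(h)$ is the directional derivative of $\tau$. The left side is differentiable at $h=0$. For small $t\ne0$, the right side is not. Hence $k_+=k_-$.

*Step 3: conclusion.* The word found in Step 2 is unique, since $\{\rho=0\}$ is dense. It is therefore constant on the connected set $\{\rho\le1\}$. By continuity, it gives $\Phi(T)(y)$ on all of $\Theta_D$. Since $B$ is finite, one word $w_y$ works for infinitely many $D$, and hence on all of $V$.

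The sets $\{y\in(0,1):w_y=w\}$, $w\in B$, are disjoint and relatively closed, and they cover $(0,1)$. By connectedness, one of them is the whole interval. This proves (a). ∎

### Proof of Theorem 4

Both displayed rules are words, and direct substitution shows that they are coherent. Conversely, let $\Phi$ be coherent and estimable. By Theorem 2(c), it is a lattice word. We identify $(0,1)$ with $\mathbb R$ and write $\ell_s(p)=p+s$.

*Step 1: a second group law on $\mathcal H$.* We use the classical passage from a ternary operation to a group (see Certaine, 1943). Put
$$x*z=\Phi(x,\mathrm{Id},z),\qquad \bar x=\Phi(\mathrm{Id},x,\mathrm{Id}).$$
Condition 1 of Assumption 4 makes $\mathrm{Id}$ a unit, and conditions 1 and 2 give $\bar x*x=\mathrm{Id}$. Conditions 3 and 2 give, in turn,
$$(x*y)*z=\Phi(x*y,\,y,\,y*z)=x*(y*z).$$
So $*$ is a group law. Moreover,
$$\Phi(a,b,c)=\Phi(a,b,\mathrm{Id})*c=a*\bar b*c,$$
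by conditions 2 and 3 respectively. We must show that $*$ is composition or reversed composition. For operations given by a single word, this goes back to Neumann (1961). Here we have to allow maxima and minima.

Since $\Phi$ is a lattice word, the translations form a subgroup for $*$. We have $\ell_s*\ell_t=\ell_{\mu(s,t)}$, where $\mu$ is continuous and piecewise linear with integer coefficients. For fixed $s$, the bijection $t\mapsto\mu(s,t)$ and its inverse both have integer slopes, so $\mu(s,t)=s\pm t$. Continuity in $s$ and the case $s=0$ give $\mu(s,t)=s+t$.

The value at $p$ of a lattice word in one variable $x$ is $x^k(p)$, where $k$ depends only on the sign of $x(p)-p$. Evaluating $\bar x$ on translations therefore shows that $\bar x=x^{-1}$ for all $x$.

*Step 2: cosets of a stabilizer.* Fix $p\in\mathbb R$. The maps that fix $p$ form a subgroup for $*$. Write $x\equiv z$ if $x$ and $z$ lie in the same left coset, that is, if
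$$d(x,z):=(\bar x*z)(p)-p=0.$$
The maps $\bar z*x$ and $\bar x*z$ are inverse to each other by Step 1. So $d(z,x)$ and $d(x,z)$ have opposite signs.

Let $r$ bound the lengths of the words in the lattice word $\bar x*z$. If $x^j(p)=z^j(p)$ for all $|j|\le r$, each of these words has the same value at $p$ for $(x,z)$ as for $(x,x)$. In that case $x\equiv z$. On the maps with $x(p)>p$, the relation $\equiv$ thus descends to the set of orbit segments
$$\mathcal D=\{t:\ t_{-r}<\dots<t_0=p<\dots<t_r\}.$$
It is invariant under the coordinatewise action of the increasing homeomorphisms that fix $p$.

Call an index $j\ne0$ *idle* if two distinct equivalent points of $\mathcal D$ differ only in coordinate $j$, and *essential* otherwise. If $j$ is idle, invariance shows that any two points differing only in coordinate $j$ are equivalent. Two points that agree in all essential coordinates can be joined by finitely many moves of single idle coordinates, so they are equivalent.

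Conversely, suppose that $t\equiv t'$ and that they differ in an essential coordinate. Let $j$ be the largest such index, with $t_j>t_j'$, say. Then $t_j$ equals neither $p$ nor any essential coordinate of $t'$. After a small change in the idle coordinates of $t'$, it equals no coordinate of $t'$. A homeomorphism supported near $t_j$ now fixes $t'$ and moves $t$ in coordinate $j$ alone. This makes $j$ idle, a contradiction. Hence $t\equiv t'$ exactly when their essential coordinates agree.

*Step 3: there is exactly one essential index, and it is $\pm1$.* There is at least one, because $\ell_1\not\equiv\ell_2$. Suppose that there are two. Move these two coordinates around a small circle $t(\theta)$ in $\mathcal D$, and realize $t(\theta)$ by piecewise linear maps $x_\theta$ that depend continuously and $2\pi$-periodically on $\theta$. Then $d(x_\theta,x_{\theta+\pi})$ is continuous and never zero. It has opposite signs at $\theta=0$ and $\theta=\pi$, which is impossible.

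Call the essential index $j_+$. By invariance under translations, it does not depend on $p$. Suppose that $|j_+|\ge2$. Take $x=\ell_1$ and $z=\psi\circ\ell_1\circ\psi^{-1}$, where $\psi$ commutes with $\ell_{j_+}$ but not with $\ell_1$. Then $x^{j_+}=z^{j_+}$, so $\bar x*z$ fixes every $p$. This gives $x=z$, a contradiction. Thus $j_+=\pm1$. The same argument gives an index $j_-=\pm1$ for the maps with $x(p)<p$.

*Step 4: the group law.* Define $\kappa_x(p)=j\,(x^j(p)-p)$, where $j=j_+$ if $x(p)\ge p$ and $j=j_-$ otherwise. This number has the sign of $x(p)-p$. By Steps 1–3, $\ell_{\kappa_x(p)}$ is the unique translation equivalent to $x$ at $p$. Left multiplication preserves equivalence, so
$$\kappa_{\ell_s*x}=s+\kappa_x.\tag{12}$$

Suppose that $j_-=-j_+$. Choose a continuous piecewise linear $\kappa:\mathbb R\to[1,3]$ such that $j_+\kappa$ is nondecreasing and has slope $2$ somewhere. Then $\kappa=\kappa_x$ for the map $x$ defined by $x^{j_+}=\mathrm{Id}+j_+\kappa$. By (12), the map $z=\ell_{-4}*x$ has $\kappa_z=\kappa-4<0$. Thus $z^{j_-}=\mathrm{Id}-j_+(\kappa-4)$ has slope $-1$ somewhere, which is impossible. So $j_+=j_-$.

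If both indices equal $1$, then (12) says that $\ell_s*x=\ell_s\circ x$. Every increasing homeomorphism of $\mathbb R$ without fixed points is a rescaled translation. Hence $y*x=y\circ x$ for every such $y$. An arbitrary $y$ is a composition $y_1\circ y_2$ of two such maps: take $y_1=y\circ g$ and $y_2=g^{-1}$, with $g>\max(\mathrm{Id},y^{-1})$. Then $y=y_1*y_2$, and associativity gives $y*x=y\circ x$.

If both indices equal $-1$, then (12) says that $\ell_s*x=x\circ\ell_s$, and the same argument gives $y*x=x\circ y$. Since $\Phi(a,b,c)=a*\bar b*c$, the theorem follows. ∎

### Proof of Corollary 1

Apply Theorem 3 with $P^*$ uniform. The rule equals one word $w$ near the identity, and hence everywhere by Lemma A.2. Distinct reduced words define distinct maps, by Step 1 in the proof of Theorem 3. So the reduced word $w$ is unchanged when the letters $a$ and $c$ are exchanged. It therefore contains neither letter. ∎

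### Proof of Corollary 2

The first statement is immediate. For the second, suppose that a design containing $M_\beta$ is stable at a point $T^*$ that occurs in $M_\beta$. Then $M_\beta$ is stable there as well.

Keep the scale $\psi$ of $T^*$ fixed, and let $(\theta_1,\dots,\theta_n)$ vary over a small open set. On this scale, every word is a translation by an integer combination of the $\theta_i$. By Theorem 1, at each point of the open set, $\sum_i\beta_i\theta_i$ equals one of finitely many such combinations. Finitely many hyperplanes cannot cover an open set, so $\beta\in\mathbb Z^n$. ∎
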